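\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\PP{{\mathbb{P}}}
\def\cA{{\mathcal{A}}}
\def\cD{{\mathcal{D}}}
\def\cK{{\mathcal{K}}}
\def\cL{{\mathcal{L}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Mini-batches and the error floor of SMGD]{Larger mini-batches can raise the error floor of stochastic Markov gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic Markov gradient descent (SMGD) trains a model whose weights never leave a lattice. Its known error bound improves with the mini-batch size, which led Ashbrock and Powell to suggest that larger batches cannot hurt. We show that this fails on least squares problems with condition number arbitrarily close to one, although it holds there for unquantized stochastic gradient descent. Below a level set by the lattice, the limiting error of SMGD can approximate any function of the batch size. With five-level weights in dimension $n$, single-sample gradients can reach the exact minimizer in $O(\log n)$ steps while exact gradients need $e^{\Omega(n)}$ steps. We also show that the loss of accuracy has the largest possible order, and that it cannot occur for diagonal Hessians.
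\end{abstract}

\maketitle

\section{Introduction}

Most learning algorithms choose a weight vector $x\in\R^n$ by minimizing an average of losses
$$f(x)=\frac1m\sum_{j=1}^m f^j(x),$$
and they estimate $\nabla f$ from a random mini-batch of $k$ of the $m$ terms. When memory is scarce, the weights must stay on a lattice $\alpha\Z^n$ throughout training. Stochastic Markov gradient descent (SMGD), due to Ashbrock and Powell \cite{AP}, is a method for this setting. Given a gradient estimate $G$ and a normalizer $\eta$, it moves the $i$th weight one lattice step against $G_i$ with probability $|G_i|/\eta$. These random steps generally leave an error that persists however long the method runs. The natural way to lower this \emph{error floor} without adding bits is to enlarge the batch.

The analysis in \cite{AP} gives a reason to expect this to work. If $\nabla f$ is $L$-Lipschitz and no entry of $G$ can exceed $\eta$ in size, then \cite[Theorem 4.1]{AP} gives
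\begin{equation}\label{AP-bound}
\E[f(x^{t+1})\mid x^t=x]\le f(x)-\frac{\alpha}{\eta}\|\nabla f(x)\|_2^2+\frac{L\alpha^2}{2\eta}\,\E\|G(x)\|_1 ,
\end{equation}
and \cite[Theorem 4.6]{AP} shows that the last term is non-increasing in $k$. Ashbrock and Powell infer informally that enlarging the batch cannot make SMGD perform worse, and their experiments agree. Related theory points the same way. For unquantized stochastic gradient descent (SGD) on least squares, monotonicity in the batch size is a theorem \cite{QK,BP}. Liu et al.\ \cite{Liu} show that larger batches offset the stochastic rounding of per-sample activations and gradients. This paper asks how far the monotonicity of the bound \eqref{AP-bound} extends to the actual error of SMGD.

Error floors for stochastically rounded weights were studied by Li et al.\ \cite{Li}, and scaling laws by Wang and Mahoney \cite{WM}. The work closest to ours is that of Kim and Park \cite{KP}, on exact gradients of quadratic costs over a finite grid. They show that changing the eigenbasis of the Hessian, or the position of the minimizer, can change the time needed to reach the best grid point from $O(\log n)$ to $e^{\Omega(n)}$. Their slow examples rest on an $\ell_1$ expansion property of the Hessian and their fast examples on contracting potentials. We use both ideas. Here, however, the cost is fixed and only the batch size varies. One Hessian must therefore lie on both sides of the transition, with the noisier method on the better side.

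We prove the following results.
\begin{itemize}
\item On least squares problems whose Hessians are all within $\varepsilon$ of the identity, the error floor can grow by an arbitrarily large factor when the batch grows. In fact, for some $c_0=c_0(m,\varepsilon)>0$, the floors for $k=1,\dots,m$, divided by $\alpha^2n$, can approximate any vector in $[0,c_0]^m$; see Theorem \ref{floor-thm} and Corollary \ref{curve-cor}.
\item With five-level weights and a normalizer independent of $n$, every batch size $k<m$ can reach the exact minimizer in $O(\log n)$ steps while the full batch needs $e^{\Omega(n)}$ steps; see Theorem \ref{time-thm}.
\item On strongly convex quadratics, enlarging the batch raises the square root of the floor by at most $\alpha\sqrt{Ln/2}$, apart from a truncation term. Our examples attain this order. For diagonal Hessians and large $\eta$ the error is monotone at every iteration; see Theorems \ref{additive-thm} and \ref{diagonal-thm}.
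\end{itemize}

The examples work as follows. A wrong weight perturbs the partial derivatives of other weights, and the random steps turn these perturbations into new wrong weights. Errors thus spread like an infection, and we borrow from epidemic models on graphs \cite{GMT} the idea of a threshold between fast extinction and long survival. The new point is that sampling noise can slow the spread. It can correlate two errors so that their effects on the other weights cancel more often.

Section \ref{background-sec} fixes the setting. Section \ref{construction-sec} builds the Hessians used in both lower bounds. Sections \ref{floor-sec} and \ref{time-sec} deduce the results on error floors and convergence times, and Section \ref{positive-sec} proves the two monotonicity results.

\section{Background: mini-batches and SMGD}\label{background-sec}

Fix $m\ge2$ and write $[m]=\{1,\dots,m\}$. A \emph{batch of size $k$} is a uniformly random $k$-element set $B\subset[m]$. For any list $z^1,\dots,z^m$, put $z^B=\frac1k\sum_{j\in B}z^j$ and $\bar z=z^{[m]}$. The mini-batch gradient is $G^B=\nabla f^B$.

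Fix a \emph{range} $M\in\{2,3,\dots\}\cup\{\infty\}$ and let $\Lambda=\{a\in\Z:|a|\le M\}$. At $x^t\in\alpha\Lambda^n$, SMGD draws a fresh batch $B$ and computes $g=G^B(x^t)$. Then, independently for each $i$, it sets
$$
x_i^{t+1}=\begin{cases}x_i^t-\alpha\sgn(g_i)&\text{with probability }\min(|g_i|/\eta,1),\\ x_i^t&\text{otherwise.}\end{cases}
$$
A move that would take a coordinate out of $\alpha\Lambda$ is discarded. The case $M=\infty$ is the algorithm analyzed in \cite{AP}, and finite $M$ describes low-bit weights. We say that \emph{truncation} occurs if $\|g\|_\infty>\eta$. Without truncation, the update is an SGD step with learning rate $\alpha/\eta$ followed by stochastic rounding, which for $k=m$ and $M<\infty$ is the iteration in \cite{KP}. The \emph{error floor} at batch size $k$ is
$$F_k=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E f(x^t)-\min_{\R^n} f .$$
Lemma \ref{moment-lem} shows that the limit exists in our examples.

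For a matrix, $\|\cdot\|_a$ denotes the operator norm on $\ell_a$. Fix $0<\varepsilon\le1/8$. Our examples have the form
\begin{equation}\label{problem}
f^j(x)=\tfrac12\langle A^j(x-x^*),x-x^*\rangle,\qquad A^j=(A^j)^T,\qquad \|A^j-I\|_2\le\varepsilon .
\end{equation}
These are consistent least squares problems with data matrices $(A^j)^{1/2}$. On them, SGD with any learning rate $\lambda$ is monotone in $k$. Indeed, one step maps $\Sigma=\E(x^t-x^*)(x^t-x^*)^T$ to
$$(I-\lambda\bar A)\Sigma(I-\lambda\bar A)+\frac{\lambda^2(m-k)}{km(m-1)}\sum_{j=1}^m(A^j-\bar A)\Sigma(A^j-\bar A),$$
which, in the semidefinite order, is non-decreasing in $\Sigma$ and non-increasing in $k$. Any failure of monotonicity is therefore caused by the lattice.

In all proofs we take $\alpha=1$. The general case follows on dividing $x$, $x^*$ and $\eta$ by $\alpha$ and each $f^j$ by $\alpha^2$. The letters $c,C$ denote positive constants that may change from line to line. In theorem statements they depend only on $m$, $\varepsilon$ and $M$. We write $e_i$ for the standard basis vectors and $\one$ for the vector of ones.

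A function $H$ on $\Lambda^d$ is extended to $\Z^d$ by composing it with the nearest point map, which accounts for discarded moves. For $g\in\R^d$ define
$$\cD_gH(y)=\sum_{i=1}^d|g_i|\big(H(y-\sgn(g_i)e_i)-H(y)\big).$$
The $i$th summand is linear on each of the half-lines $g_i\ge0$ and $g_i\le0$, so
\begin{equation}\label{lipschitz}
|\cD_gH(y)-\cD_{g'}H(y)|\le\|g-g'\|_1\max_{i,\pm}|H(y\pm e_i)-H(y)| .
\end{equation}

\section{Construction of the Hessians}\label{construction-sec}

Let $n=dN$, split $x\in\Lambda^n$ into blocks $y_1,\dots,y_N\in\Lambda^d$, and put $S(x)=\|x\|_2^2$. Since $x$ has integer entries, $S(x)$ bounds both $\|x\|_1$ and the number of nonzero blocks. Call $H:\Lambda^d\to\R$ \emph{tame} if $H$ is even, $H(0)=0$, and
$$|H(y+z)-H(y)|\le C(1+\|y\|_2)\qquad\text{for all }y\in\Lambda^d,\ z\in\{0,\pm1\}^d .$$
Its \emph{potential} $V(x)=\sum_{v=1}^N H(y_v)$ then satisfies $|V|\le CS$. Given matrices $A^1,\dots,A^m$, define the \emph{drift}
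$$\cA_kV(x)=\E\,\cD_{A^Bx}V(x),$$
where $B$ is a batch of size $k$. The next theorem says that the sign of the drift can be prescribed separately for each batch size.

\begin{theorem}\label{drift-thm}
Let $\cK$ be a nonempty proper subset of $[m]$. There are an integer $d$, a constant $\theta>0$ and tame functions $H_1,\dots,H_m$ on $\Lambda^d$, with potentials $V_1,\dots,V_m$, such that for every sufficiently large even $N$ there are symmetric matrices $A^1,\dots,A^m$ of order $n=dN$ with the following properties.
\begin{itemize}
\item[(a)] $\|A^j-I\|_2\le\|A^j-I\|_4\le\varepsilon$, and each row of $A^j$ has at most $C$ nonzero entries.
\item[(b)] If $k\notin\cK$, then $V_k\ge cS$ and $\cA_kV_k\le-cS$ everywhere.
\item[(c)] If $k\in\cK$, then $H_k\ge\theta$ on $\{0,\pm1\}^d\setminus\{0\}$, and $\cA_kV_k\ge cS$ wherever $V_k\le\theta N$.
\end{itemize}
\end{theorem}

The first inequality in (a) holds for every symmetric matrix, because its $\ell_2$ norm is its spectral radius. Sections \ref{cell-sec} and \ref{gain-sec} design a single block, and Section \ref{network-sec} couples $N$ copies of it.

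\subsection{Cells}\label{cell-sec}

Let $\Gamma^1,\dots,\Gamma^m$ be symmetric $d\times d$ matrices and let $w\in\R^d$. For each $k$, let $Y_t$ be the continuous-time Markov chain on $\Lambda^d$ with generator
$$\cL_kH(y)=\E\,\cD_{\Gamma^By}H(y).$$
We call $(\Gamma^1,\dots,\Gamma^m,w)$ a \emph{cell} if the following hold.
\begin{itemize}
\item[(C1)] There are positive integers $\omega_i$ with $\sum_{l\ne i}|\Gamma^j_{il}|\omega_l\le(\Gamma^j_{ii}-\frac14)\omega_i$ for all $i,j$.
\item[(C2)] $\Gamma^jw=w$ and $\|\Gamma^j-I\|_4\le\varepsilon/2$ for all $j$.
\item[(C3)] For all $k$ and $i$, the chain started at $e_i$ can reach a state with $\langle w,y\rangle\ne0$.
\end{itemize}
Condition (C1) passes to the averages $\Gamma^B$. It implies that the chain cannot leave a box $\{y:|y_i|\le a\omega_i\text{ for all }i\}$ with $a$ a positive integer, so only finitely many states are reachable from any start. Define
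$$h_k(y)=\E_y\int_0^\infty|\langle w,Y_t\rangle|\,dt,\qquad R(k)=\sum_{i=1}^d|w_i|\,h_k(e_i).$$
We call $R(k)$ the \emph{gain}. Cells will be coupled through $w$, and the gain plays the role of the mean number of new errors caused by one isolated error.

\begin{lemma}\label{cell-lem}
For every cell and every $k$, the function $h_k$ is tame, it is positive except at $0$, and $\cL_kh_k(y)=-|\langle w,y\rangle|$. If $M=\infty$, then $h_k(y)\ge|\langle w,y\rangle|$. Moreover, with $\|y\|_\omega=\sum_i\omega_i|y_i|$ and $C_0$ sufficiently large, the tame function $Q(y)=\|y\|_2^2+C_0\|y\|_\omega$ satisfies
$$\cL_kQ(y)\le-\tfrac74\|y\|_2^2 .$$
\end{lemma}

\begin{proof}
A discarded move of coordinate $i$ would have increased $|y_i|$. Hence $\cD_g|y_i|\le-\sgn(y_i)g_i$ if $y_i\neq0$, while $\cD_g|y_i|=|g_i|$ if $y_i=0$. For $g=\Gamma^By$, both are at most $-\Gamma^B_{ii}|y_i|+\sum_{l\ne i}|\Gamma^B_{il}||y_l|$. Symmetry and (C1) now give
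\begin{equation}\label{omega-drift}
\cL_k\|y\|_\omega\le-\tfrac14\|y\|_\omega .
\end{equation}
Thus $\E_y\|Y_t\|_\omega\le e^{-t/4}\|y\|_\omega$. The chain is absorbed at $0$ and $0\le h_k(y)\le C\|y\|_2$. The rates are invariant under $y\mapsto-y$, so $h_k$ is even, and hence tame. Conditioning on the first jump gives the formula for $\cL_kh_k$. On its way to $0$ the chain visits some $\pm e_i$, so (C3) gives positivity.

If $M=\infty$, then $\cL_k\langle w,y\rangle=-\langle w,y\rangle$ by (C2). Hence $\E_y\langle w,Y_t\rangle=e^{-t}\langle w,y\rangle$ and $h_k(y)\ge|\langle w,y\rangle|$. Finally,
$$\cL_k\|y\|_2^2\le-2\langle\bar\Gamma y,y\rangle+\E\|\Gamma^By\|_1\le-\tfrac74\|y\|_2^2+C\|y\|_\omega ,$$
and adding a multiple of \eqref{omega-drift} removes the last term.
\end{proof}

\subsection{Cells with prescribed gain}\label{gain-sec}

For $\ell,k\in[m]$ let $a_\ell(k)=\binom\ell k/\binom mk$. Since $a_\ell(k)>0$ exactly when $k\le\ell$, the functions $a_1,\dots,a_m$ form a basis of $\R^{[m]}$. Note that $a_m\equiv1$.

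Fix $\ell<m$ and a small $\delta>0$. Put $\xi^j=-\delta$ for $j\le\ell$ and $\xi^j=m\delta$ for $j>\ell$, and let $\beta=\bar\xi\in(0,m\delta)$. Then $\xi^B=-\delta$ if $B\subset[\ell]$, and $\xi^B>0$ otherwise. The negative and positive parts of $\xi^B$ therefore satisfy
\begin{equation}\label{nu}
\E(\xi^B)_-=\nu,\qquad\E(\xi^B)_+=\beta+\nu,\qquad\text{where }\nu=\delta a_\ell(k).
\end{equation}
In the first of our two cells, noise increases the gain.

\begin{lemma}\label{pair-lem}
Let $\Gamma^j$ be the Hessian of $\frac12(y_1^2+y_2^2)+\frac12\xi^j(y_1-y_2)^2$ on $\R^2$, and let $w=(1,1)$. For small $\delta$ this is a cell, and
$$R(k)=2+\frac{2\delta}{1+\beta}\,a_\ell(k).$$
\end{lemma}

\begin{proof}
Conditions (C1)--(C3) are immediate, with $\omega=(1,1)$. By symmetry $h_k$ has the same value $h$ at the four points $\pm e_i$. From $(1,1)$ and $(1,-1)$ the chain can only jump to one of these points, and it leaves $(1,1)$ at rate $2$. Hence $h_k(1,1)=1+h$ and $h_k(1,-1)=h$. By \eqref{nu}, the chain jumps from $e_1$ to $0$, $(1,1)$ and $(1,-1)$ at rates $1+\beta$, $\beta+\nu$ and $\nu$. The equation $\cL_kh_k(e_1)=-1$ now reads $(1+\beta)h=1+\beta+\nu$, and $R(k)=2h$.
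\end{proof}

In the second cell, noise decreases the gain. Its coordinates are a hub $p$ and leaves $q_1,\dots,q_r$, and we write $z=\frac1r\sum_i q_i$. Noise at the hub leaves the mean of each leaf unchanged, but it makes the leaves agree more often.

\begin{lemma}\label{star-lem}
Fix $r\ge6$ with $2r^{-1/4}<\varepsilon/2$. Let $\Gamma^j$ be the Hessian of
$$\tfrac12(1+\xi^j)p^2+\tfrac12\sum_{i=1}^rq_i^2-pz ,$$
and define $w$ by $\langle w,y\rangle=q_1-q_2$. For small $\delta$ this is a cell, and
$$R(k)=R_\delta-\lambda\delta\, a_\ell(k)+O(\delta^2)\qquad\text{as }\delta\to0,$$
where $R_\delta$ does not depend on $k$ and $\lambda>0$ depends only on $r$.
\end{lemma}

\begin{proof}
Condition (C1) holds with weight $2$ at the hub and $1$ at the leaves. We have $\Gamma^jw=w$ and $\|\Gamma^j-I\|_4\le m\delta+r^{-1/4}+r^{-3/4}$, which gives (C2).

Let $\delta<1/r$. The set $\Omega=\{0,1,2\}\times\{0,1\}^r$ is invariant, and on it the rates are as follows.
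\begin{itemize}
\item A leaf goes from $0$ to $1$ at rate $p/r$, and from $1$ to $0$ at rate $1-p/r$.
\item If $p=0$, the hub increases at rate $z$. If $p\ge1$, it decreases at rate $(1+\beta)p-z$.
\item At the state $y^\circ=(1,\one)$, the hub has an additional rate $\nu$ in each direction.
\end{itemize}
Indeed, $y^\circ$ is the only point of $\Omega$ where the sign of $(1+\xi^B)p-z$ can depend on $B$, and \eqref{nu} applies there. Condition (C3) follows from this list.

The equation for $h_k$ on $\Omega\setminus\{0\}$ is a linear system whose coefficients are affine in $(\beta,\nu)$. It is nonsingular at $(0,0)$, since the chain is absorbed. So $R(k)=\mathcal R(\beta,\nu)$ for a rational function $\mathcal R$ that is smooth near $(0,0)$, and it suffices to prove $\partial_\nu\mathcal R(0,0)<0$. From now on let $\beta=\nu=0$, and drop the index $k$. Differentiating the linear system gives
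\begin{equation}\label{derivative}
\partial_\nu\mathcal R(0,0)=2\tau\,\big(h(0,\one)-2h(1,\one)+h(2,\one)\big),
\end{equation}
where $\tau$ is the expected time spent at $y^\circ$ by the chain started at $(0,e_1)$. The list of rates shows that $\tau>0$.

For a function $\phi$ on $\Omega$ with $\phi(0)=0$, let
$$I_a[\phi]=\E_{(a,\one)}\int_0^\infty\phi(Y_t)\,dt,\qquad J[\phi]=I_0[\phi]-2I_1[\phi]+I_2[\phi].$$
From these starting points the leaves are exchangeable, so $h(a,\one)=\frac{2r}{r-1}I_a[z-z^2]$. By \eqref{derivative}, it remains to show that $J[z-z^2]<0$. Direct computation gives
\begin{gather*}
\cL p=z-p,\qquad \cL z=\frac pr-z,\qquad \cL(pz)=z^2-2pz+\frac{p^2}{r},\\
\cL z^2=\frac{2(r-1)}{r^2}\,pz-2z^2+\frac zr+\frac p{r^2},\\
\cL p^2=2pz-2p^2+p-z+2(z-p)_+ .
\end{gather*}
Dynkin's formula says that $I_a[\cL\phi]=-\phi(a,\one)$. Thus $J[\cL\phi]=0$ when $\phi$ is affine in $p$, and $J[\cL p^2]=-2$. The first two identities give $J[p]=J[z]=0$. The next two give
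$$J[z^2]=\frac{r-1}{r^2}\,J[pz],\qquad J[p^2]=\Big(2r-1+\frac1r\Big)J[pz],$$
and the last then gives
\begin{equation}\label{Jpz}
\Big(2r-2+\frac1r\Big)J[pz]=1+J[(z-p)_+]\ge1-2I_1[(z-p)_+].
\end{equation}

From $(1,\one)$ the hub stays in $\{0,1\}$, so that $p^2=p$ and $(z-p)_+=z-pz$. Dynkin's formula for $p$, $z$ and $pz$ yields
$$I_1[p]=1+I_1[z],\qquad I_1[z]=1+\frac{I_1[p]}r,\qquad 2I_1[pz]=1+I_1[z^2]+\frac{I_1[p]}r .$$
Hence $I_1[z]=\frac{r+1}{r-1}$ and $2I_1[pz]=I_1[z]+I_1[z^2]$. Also $I_1[z^2]\ge\frac12$, because $\cL z^2\ge-2z^2$. Since $r\geq 6$,
$$2I_1[(z-p)_+]=I_1[z]-I_1[z^2]\le\frac{r+1}{r-1}-\frac12<1 .$$
By \eqref{Jpz} we have $J[pz]>0$, and so $J[z-z^2]=-J[z^2]<0$.
\end{proof}

\begin{corollary}\label{gain-cor}
For each nonempty proper subset $\cK$ of $[m]$ there is a cell with $R(k)>1$ for $k\in\cK$ and $R(k)<1$ for $k\notin\cK$.
\end{corollary}

\begin{proof}
Multiplying $w$ by $s\ne0$ multiplies the gain by $s^2$. A direct sum of cells, with the vectors $w$ concatenated, is a cell. Its gain is the sum of the gains, because a summand that starts at $0$ stays there.

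Write the indicator function of $\cK$ as $\sum_\ell b_\ell a_\ell$. For each $\ell<m$, take the cell of Lemma \ref{pair-lem} if $b_\ell>0$ and the cell of Lemma \ref{star-lem} if $b_\ell<0$. Scale it so that its gain is $b_\ell a_\ell(k)+O(\delta)$ plus a term independent of $k$. The gain of the direct sum is then the indicator of $\cK$, plus $O(\delta)$, plus a term independent of $k$. For small $\delta$ we obtain $\min_{k\in\cK}R(k)>\max_{k\notin\cK}R(k)>0$. A final scaling places $1$ between these two numbers.
\end{proof}

\subsection{Proof of Theorem \ref{drift-thm}}\label{network-sec}

We couple the cells by a matrix that is small on $\ell_4$ but almost preserves the $\ell_1$ norm of sparse vectors. The argument for the second property is due to Berinde et al.\ \cite{BGIKS}.

\begin{lemma}\label{W-lem}
For each $\zeta>0$ there are $D$ and $\sigma>0$ such that, for all large even $N$, there is a symmetric $N\times N$ matrix $W$ with $D$ nonzero entries per row, $\|W\|_1=1$, $\|W\|_4\le\zeta$, and
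$$\|Wu\|_1\ge(1-\zeta)\|u\|_1\quad\text{whenever $u$ has at most $\sigma N$ nonzero entries.}$$
\end{lemma}

\begin{proof}
We use two known facts. First, for each $D\ge3$ there is $\sigma>0$ such that, for all large even $N$, there is a $D$-regular bipartite graph on $N$ vertices in which every set of $s\le\sigma N$ vertices has at least $(D-2)s$ neighbors. Almost every such graph has this property on both sides \cite[Theorem 4.16]{HLW}. Second, the edges of any $D$-regular bipartite graph can be given signs so that the signed adjacency matrix has $\ell_2$ norm at most $2\sqrt{D-1}$ \cite{MSS}.

Let $W$ be this signed matrix divided by $D$. Then $\|W\|_1=\|W\|_\infty=1$, and the Riesz--Thorin theorem gives $\|W\|_4\le(2/\sqrt D)^{1/2}$.

Let $u$ have at most $\sigma N$ nonzero entries, and order its support by decreasing $|u_v|$. Consider the pairs $(v,v')$ with $v$ in the support and $v'$ adjacent to $v$. Call a pair \emph{repeated} if $v'$ is adjacent to an earlier vertex of the support. The first $s$ vertices give at most $2s$ repeated pairs. Summation by parts therefore bounds the sum of $|u_v|$ over repeated pairs by $2\|u\|_1$. Each $v'$ occurs in at most one pair that is not repeated, so the triangle inequality gives $D\|Wu\|_1\ge(D-4)\|u\|_1$. Now take $D$ large.
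\end{proof}

\begin{proof}[Proof of Theorem \ref{drift-thm}]
Fix the cell of Corollary \ref{gain-cor}. With $Q$ as in Lemma \ref{cell-lem}, put
$$H_k=h_k+\gamma Q\quad(k\notin\cK),\qquad H_k=h_k-\gamma Q\quad(k\in\cK),$$
and let $\widetilde R(k)=\sum_i|w_i|H_k(e_i)$. Choose $\gamma>0$ so small that $0<\widetilde R(k)<1$ for $k\notin\cK$, and so that for $k\in\cK$ we have $\widetilde R(k)>1$ and $H_k>0$ on $\{0,\pm1\}^d\setminus\{0\}$. After decreasing $\gamma$, there is also a constant $C_1>0$ with
\begin{equation}\label{pointwise}
\cL_kH_k(y)+C_1H_k(y)\ge\frac\gamma8\|y\|_2^2\qquad(k\in\cK,\ y\in\Lambda^d).
\end{equation}
For $M<\infty$ this is clear, since we can make $H_k$ positive on the finite set $\Lambda^d\setminus\{0\}$. For $M=\infty$ take $C_1=\frac32$. By Lemma \ref{cell-lem}, the left side is at least
$$\tfrac12h_k(y)+\gamma\big(\tfrac14\|y\|_2^2-\tfrac32C_0\|y\|_\omega\big).$$
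The bracket is at least $\frac18\|y\|_2^2$ except at finitely many nonzero points, which do not depend on $\gamma$. At those points $h_k>0$, so \eqref{pointwise} holds for small $\gamma$.

Let $W$ be given by Lemma \ref{W-lem}, with $\zeta$ to be chosen, and define
$$A^j=I_N\otimes\Gamma^j+W\otimes ww^T .$$
Then $\|A^j-I\|_4\le\varepsilon/2+\zeta\|w\|_4\|w\|_{4/3}$, so (a) holds for small $\zeta$.

Put $u_v=\langle w,y_v\rangle$. The $v$th block of $A^Bx$ is $\Gamma^By_v+(Wu)_vw$. If $y_v=0$, this block contributes exactly $\widetilde R(k)|(Wu)_v|$ to the drift, because $H_k$ is even. If $y_v\ne0$, then $\|y_v\|_2\ge1$, and by \eqref{lipschitz} its contribution differs from $\cL_kH_k(y_v)+\widetilde R(k)|(Wu)_v|$ by at most $C\|y_v\|_2|(Wu)_v|$. Since $\|W\|_2\le\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{network-drift}
\Big|\cA_kV_k(x)-\sum_v\cL_kH_k(y_v)-\widetilde R(k)\|Wu\|_1\Big|\le C_2\zeta S(x),
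\end{equation}
where $C_2$ does not depend on $\zeta$ or $N$. Fix $\zeta$ so small that, in addition to (a), we have $C_2\zeta\le\gamma/32$ and $(1-\zeta)\widetilde R(k)\ge1$ for $k\in\cK$. This fixes $D$ and $\sigma$.

If $k\notin\cK$, then $V_k\ge\gamma S$, and Lemma \ref{cell-lem} and \eqref{network-drift} give
$$\cA_kV_k\le-\|u\|_1-\tfrac74\gamma S+\|u\|_1+\tfrac1{32}\gamma S\le-\gamma S .$$
This proves (b).

For (c), choose $\theta>0$ with $C_1\theta\le\gamma\sigma/32$ and $H_k\ge\theta$ on $\{0,\pm1\}^d\setminus\{0\}$ for all $k\in\cK$. Let $k\in\cK$ and $V_k(x)\le\theta N$.

\smallskip\noindent\emph{Case 1.} If $S(x)\le\sigma N$, then $u$ has at most $\sigma N$ nonzero entries. Hence $\widetilde R(k)\|Wu\|_1\ge\|u\|_1$, and
$$\cA_kV_k\ge-\|u\|_1+\tfrac74\gamma S+\|u\|_1-\tfrac1{32}\gamma S\ge\gamma S .$$

\noindent\emph{Case 2.} If $S(x)>\sigma N$, then $C_1V_k\le\gamma S/32$, and \eqref{pointwise} and \eqref{network-drift} give
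\[\cA_kV_k\ge\tfrac18\gamma S-C_1V_k-\tfrac1{32}\gamma S\ge\tfrac1{16}\gamma S .\qedhere\]
\end{proof}

\section{Lower bounds: error floors}\label{floor-sec}

We first place the minimizer slightly off the lattice, so that SMGD can never come to rest.

\begin{theorem}\label{floor-thm}
Let $2\le M\le\infty$, let $\cK$ be a nonempty proper subset of $[m]$, and consider the problem \eqref{problem} with the matrices of Theorem \ref{drift-thm} and $x^*=\rho\alpha\one$. Suppose that $0<\rho\le c$, $n\ge C/\rho$ and $\eta\ge C\alpha/\rho$. Then, from every starting point,
$$F_k\ge c\,\alpha^2n\quad\text{for }k\in\cK,\qquad\qquad F_k\le C\rho\,\alpha^2n\quad\text{for }k\notin\cK .$$
\end{theorem}

The constants do not depend on $\rho$, so the ratio between the two groups of floors can be made arbitrarily large. No increase of the normalizer removes the gap. The smaller bound has the same order as the cost of stochastically rounding $x^*$ itself.

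\subsection{Proof of Theorem \ref{floor-thm}}

One lemma compares a step of SMGD with the drift, and another controls large weights.

\begin{lemma}\label{step-lem}
Let $H$ be tame. Consider a step of SMGD from $x$, conditioned on the batch $B$. Let $g_v$ be the $v$th block of $G^B(x)$, and let $\Delta_v$ be the change in $H(y_v)$. Then the $\Delta_v$ are independent, and
\begin{gather*}
|\Delta_v|\le C(1+\|y_v\|_2),\qquad \PP[\Delta_v\ne0\mid B]\le\|g_v\|_1/\eta,\\
\big|\eta\,\E[\Delta_v\mid B]-\cD_{g_v}H(y_v)\big|\le\frac C\eta(1+\|y_v\|_2)\|g_v\|_1^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Only the last bound needs an argument. Put $b=\|g_v\|_1/\eta$. Two or more coordinates of the block attempt a move with probability at most $b^2$. Since $0\le s-\min(s,1)\le s^2$ for $s\geq 0$, the probability that coordinate $i$ alone attempts a move is within $2b^2$ of $|g_{v,i}|/\eta$. Multiply these errors by the bound on $|\Delta_v|$.
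\end{proof}

\begin{lemma}\label{moment-lem}
In \eqref{problem}, suppose that $\|A^j-I\|_4\le1/8$ and $\|x^*\|_\infty\le1$. Put $Z(x)=n+\|x\|_4^4$. For all $k$, $\eta$ and $x^0$, the floor $F_k$ exists and equals $\E_\pi f$ for a stationary distribution $\pi$ with $\E_\pi Z\le Cn$.
\end{lemma}

\begin{proof}
For $M<\infty$ this is immediate, so let $M=\infty$. Put $\varphi(s)=s^4/4+|s|^5/(5\eta)$ and $[g]=\sgn(g)\min(|g|,\eta)$. For real $s$ and $g$,
\begin{equation}\label{clip}
\varphi'(s)[g]=s^3(1+|s|/\eta)[g]\ge\tfrac12s^4-8(g-s)^4 .
\end{equation}
Indeed, if $|g-s|\le|s|/2$, the left side is at least $s^4/2$. If $|g-s|>|s|/2$ and $gs\ge0$, the left side is nonnegative and the right side is negative. If $gs<0$, then $|s|\le|g-s|$ and the left side is at least $-|s|^3(|g|+|s|)\ge-(g-s)^4$.

If a coordinate has value $s$ and gradient entry $g$, then by Taylor's theorem $\eta$ times the expected change in $\varphi(s)$ is at most
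$$-\varphi'(s)[g]+\tfrac32(|s|+1)^2|g|+2(|s|+1)^3 .$$
We have $\|G^B(x)-x\|_4\le\frac18\|x\|_4+2n^{1/4}$, so $8\|G^B(x)-x\|_4^4\le\frac1{64}\|x\|_4^4+Cn$. Sum over the coordinates, apply \eqref{clip}, and absorb the cubic terms by Young's inequality. For $\Phi(x)=\sum_i\varphi(x_i)\ge0$ this gives
$$\eta\,\E[\Phi(x^{t+1})-\Phi(x^t)\mid x^t]\le-\tfrac14\|x^t\|_4^4+Cn .$$
Hence $\limsup_T\frac1T\sum_{t<T}\E Z(x^t)\le Cn$.

For any countable Markov chain the limits $\pi(x)=\lim_T\frac1T\sum_{t<T}\PP[x^t=x]$ exist. The moment bound makes the averaged laws tight, so $\pi$ is a stationary distribution. Fatou's lemma gives $\E_\pi Z\le Cn$, and uniform integrability of $f$ gives $F_k=\E_\pi f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{floor-thm}]
Fix $k$, write $H=H_k$ and $V=V_k$, and let $\Delta V$ be the change of $V$ in one step. Put $\cA^\rho V(x)=\E\,\cD_{G^B(x)}V(x)$. Since $\|G^B(x)\|_4^4\le CZ(x)$, Young's inequality gives
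$$\sum_v(1+\|y_v\|_2)^a\|g_v\|_1^{a'}\le CZ(x)\qquad\text{for }a,a'\in\{1,2\}.$$
Lemma \ref{step-lem} therefore implies
\begin{equation}\label{two-moments}
|\eta\,\E_x\Delta V-\cA^\rho V(x)|\le\frac{C}\eta Z(x),\qquad \eta\,\E_x(\Delta V)^2\le C\Big(1+\frac n\eta\Big)Z(x).
\end{equation}
For the second bound we used independence and the Cauchy--Schwarz inequality in the form
$$\E[(\Delta V)^2\mid B]\le\sum_v\E[\Delta_v^2\mid B]+N\sum_v\E[\Delta_v\mid B]^2 .$$

Write $G^B(x)=A^Bx-\rho b$ with $b=A^B\one$. By Theorem \ref{drift-thm}(a), $\|b\|_\infty\le C$ and $\|b\|_1\ge\langle A^B\one,\one\rangle\ge n/2$. By \eqref{lipschitz}, the term $\rho b$ changes the contribution of block $v$ to the drift by at most $C\rho(1+\|y_v\|_2)$. Let $\pi$ be as in Lemma \ref{moment-lem}.

\smallskip\noindent\emph{Case 1.} Let $k\notin\cK$. Then $\cA^\rho V\le-cS+C\rho Z$ by Theorem \ref{drift-thm}(b). Since $V$ is $\pi$-integrable, stationarity and \eqref{two-moments} give
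$$0=\eta\,\E_\pi\Delta V\le-c\,\E_\pi S+C(\rho+1/\eta)n .$$
As $f\le2(S+\rho^2n)$ and $1/\eta\le\rho$, it follows that $F_k\le C\rho n$.

\smallskip\noindent\emph{Case 2.} Let $k\in\cK$. Given $B$, call block $v$ \emph{quiet} if the $v$th blocks of $x$ and $A^Bx$ both vanish. By the sparsity in Theorem \ref{drift-thm}(a), all but at most $CS(x)$ blocks are quiet. A quiet block contributes $0$ to $\cD_{A^Bx}V$, and it contributes $\rho\sum_i|b_{v,i}|H(e_i)\ge\theta\rho\|b_v\|_1$ to $\cD_{G^B(x)}V$. Hence
$$\cA^\rho V\ge\cA_kV+\tfrac12\theta\rho n-C\rho S .$$
Put $a=\theta N$. For small $\rho$, Theorem \ref{drift-thm}(c) gives $\cA^\rho V\ge\frac12\theta\rho n$ wherever $V\le a$.

Let $\psi$ be a function whose derivative equals $1$ on $(-\infty,a/2]$, equals $0$ on $[a,\infty)$, and is linear in between. Then
$$\psi(V+\Delta V)-\psi(V)\ge\psi'(V)\Delta V-(\Delta V)^2/a .$$
The left side has mean zero under $\pi$. Multiplying by $\eta$ and using \eqref{two-moments}, we obtain
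$$\tfrac12\theta\rho n\;\pi(V\le a/2)\le\frac{Cn}\eta+\frac{Cn}{a}\Big(1+\frac n\eta\Big)\le C\Big(1+\frac n\eta\Big).$$
If $\rho n$ and $\rho\eta$ exceed a large enough constant, then $\pi(V>a/2)\ge\frac12$. Since $V\le CS$, this gives $\E_\pi S\ge cn$. Finally $f\ge\frac18S-\frac14\rho^2n$, so $F_k\ge cn$ for small $\rho$.
\end{proof}

\subsection{Prescribing the error curve}

Direct sums turn Theorem \ref{floor-thm} into a statement about the whole curve $k\mapsto F_k$, in the spirit of the theorem of Greenbaum, Pt\'ak and Strako\v s \cite{GPS} on convergence curves of GMRES.

\begin{corollary}\label{curve-cor}
There is $c_0=c_0(m,\varepsilon,M)>0$ with the following property. Let $b\in[0,c_0]^m$ and $\delta>0$. For every sufficiently large $\eta$ there is a problem of the form \eqref{problem} on which SMGD, started at $0$, satisfies
$$\Big|\frac{F_k}{\alpha^2n}-b_k\Big|\le\delta\qquad\text{for all }k\in[m].$$
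\end{corollary}

\begin{proof}
For each $\ell\in[m]$, apply Theorem \ref{floor-thm} with $\cK=\{\ell\}$ and $C\rho\le\delta/2$, and fix $\eta\ge C/\rho$. The floors per coordinate $\phi_\ell(k)$ of the $\ell$th problem satisfy $\phi_\ell(\ell)\ge c$, and $\phi_\ell(k)\le\delta/2$ for $k\ne\ell$. The one-dimensional problem $f^j(x)=x^2/2$ has floor $0$.

Take a direct sum of copies of these $m+1$ problems. The iterates in each summand have the law of SMGD for that summand, so the floors add. Put $c_0=c/m$. Then the numbers $b_\ell/\phi_\ell(\ell)$ have sum at most $1$. Choose the multiplicities so that the $\ell$th problem occupies a fraction of the coordinates sufficiently close to $b_\ell/\phi_\ell(\ell)$.
\end{proof}

\section{Lower bounds: convergence times}\label{time-sec}

We now take low-bit weights and put the minimizer on the lattice, so that exact convergence is possible.

\begin{theorem}\label{time-thm}
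Let $2\le M<\infty$, let $\cK$ be a nonempty proper subset of $[m]$, and consider the problem \eqref{problem} with the matrices of Theorem \ref{drift-thm} and $x^*=0$. Suppose that $n\ge C$, $\eta\ge C\alpha$ and $x^0\in\{\pm\alpha\}^n$. Then truncation never occurs, and the following hold.
\begin{itemize}
\item[(a)] If $k\notin\cK$, then $\PP[x^t\ne x^*]\le Cn\,e^{-c\alpha t/\eta}$ for all $t$.
\item[(b)] If $k\in\cK$, and either $k=m$ or $\eta\ge\alpha n$, then with probability at least $1-e^{-cn}$,
$$f(x^t)\ge c\,\alpha^2n\qquad\text{for all }t\le(\eta/\alpha)\,e^{cn}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Write $V=V_k$. By Theorem \ref{drift-thm}(a), $\|G^B(x)\|_\infty\le C$ and $\|G^B(x)\|_1\le CS(x)$ on $\Lambda^n$. So there is no truncation, and Lemma \ref{step-lem} gives
\begin{equation}\label{bounded-step}
|\Delta_v|\le C,\qquad\sum_v\E[|\Delta_v|\mid B]\le\frac{CS}\eta,\qquad|\eta\,\E_x\Delta V-\cA_kV|\le\frac{CS}\eta .
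\end{equation}

Let $k\notin\cK$. For large $\eta$, Theorem \ref{drift-thm}(b) and $V\le CS$ give $\E_x\Delta V\le-cV/\eta$. Thus $\E V(x^t)\le Cne^{-ct/\eta}$. Since $V\ge c$ away from $0$, part (a) follows.

Let $k\in\cK$ and $a=\theta N$. By Theorem \ref{drift-thm}(c), $V(x^0)\ge a$, and $\E_x\Delta V\ge cS/\eta$ wherever $V\le a$. We use the exponential drift method of Hajek \cite{Hajek}. Put $X_B=\E[\Delta V\mid B]$, so that $|X_B|\le CS/\eta$. For small $s>0$, independence, \eqref{bounded-step} and the inequality $e^z\le1+z+z^2$ on $[-1,1]$ give
$$\E[e^{-s\Delta V}\mid B]\le\exp(-sX_B+Cs^2S/\eta).$$
If $k=m$, then $X_B$ is not random. If $\eta\ge n$, then $S/\eta\le M^2$, and Hoeffding's lemma gives $\E e^{-sX_B}\le\exp(-s\E X_B+Cs^2S/\eta)$. In both cases
$$\E_xe^{-s\Delta V}\le\exp\big(-s\,\E_x\Delta V+Cs^2S/\eta\big).$$
Fix $s$ to be a sufficiently small constant. Then the right side is at most $1$ wherever $V\le a$, and at most $e^{Csn/\eta}$ everywhere. The function $\Psi=e^{-s(V-a)}$ is less than $1$ where $V>a$. So, for large $\eta$, its expected increase in one step from any state is at most
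$$e^{Csn/\eta}-1\le\frac{Cn}{\eta}\,e^{sa/4}.$$
Stop the chain when $V\le a/2$. Since $\Psi(x^0)\le1$, Markov's inequality gives
$$\PP\big[V(x^t)\le a/2\text{ for some }t\le T\big]\le e^{-sa/2}+\frac{CnT}{\eta}\,e^{-sa/4}.$$
Take $T=\lfloor\eta e^{cn}\rfloor$ with $c$ small. As $V>a/2$ implies $f\ge S/4\ge cn$, part (b) follows.
\end{proof}

For instance, take $M=2$, $\cK=\{m\}$ and $\eta=C\alpha$. The weights have five levels, and the learning rate does not depend on $n$. With high probability, every batch size $k<m$ finds the exact minimizer in $O(\log n)$ steps, while exact gradients need $e^{\Omega(n)}$ steps. The exponent has the largest possible order: for fixed range and learning rate and bounded condition number, exact gradients reach a minimizer on the grid within $e^{O(n)}$ steps with high probability \cite[Theorem 2]{KP}.

\section{Error bounds: when larger batches help}\label{positive-sec}

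In this section $M=\infty$ and the $f^j$ are arbitrary quadratics with Hessians $0\prec A^j\preceq LI$. They need not share a minimizer, and $x^*$ denotes the minimizer of $f$. We use the result of \cite[Theorem 4.6]{AP} that $\E\|G^B(x)\|_1$ is non-increasing in $k$ for each fixed $x$.

\begin{theorem}\label{additive-thm}
Let $\pi$ be a stationary distribution of SMGD with batch size $k$ and finite second moment. Put $F=\E_\pi f-f(x^*)$, $b_k=\E\|G^B(x^*)\|_1$, and
$$\tau=\E_\pi\sum_{i=1}^n\big(|x_i-x_i^*|+\alpha\big)\big(|G^B(x)_i|-\eta\big)_+ .$$
Then
$$\Big|\sqrt F-\tfrac12\sqrt{\alpha b_k}\Big|\le\alpha\sqrt{Ln/8}+\sqrt\tau .$$
\end{theorem}

\begin{proof}
Let $g=G^B(x)$, and let $[g]$ be its entrywise truncation to $[-\eta,\eta]$. Stationarity of $\|x-x^*\|_2^2$ gives $2\E_\pi\langle x-x^*,[g]\rangle=\E_\pi\|[g]\|_1$. Since $\langle x-x^*,\nabla f(x)\rangle=2(f(x)-f(x^*))$, replacing $[g]$ by $g$ yields $\big|4F-\E_\pi\|g\|_1\big|\le2\tau$. From $(A^B)^2\preceq LA^B$ we get
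$$\big|\E_\pi\|g\|_1-b_k\big|\le\big(n\,\E_\pi\|A^B(x-x^*)\|_2^2\big)^{1/2}\le\sqrt{2LnF}.$$
With $u=\sqrt F$, $v=\frac12\sqrt{b_k}$ and $a=\sqrt{Ln/8}$, this shows $|u^2-v^2|\le au+\tau$. If $|u-v|>a$, then $(|u-v|-a)^2\le(|u-v|-a)(u+v)\le\tau$.
\end{proof}

Since $b_k$ is non-increasing, enlarging the batch can raise $\sqrt{F}$ by at most $\alpha\sqrt{Ln/2}$ plus two truncation terms. The order $\alpha\sqrt{Ln}$ cannot be improved. Theorem \ref{floor-thm}, with $m=2$, $\cK=\{2\}$, $\varepsilon=1/8$ and small $\rho$, gives $\sqrt{F_2}-\sqrt{F_1}\ge c\alpha\sqrt{Ln}$ with an absolute constant $c$. In that example Lemma \ref{moment-lem} and the inequality $(|g|-\eta)_+\le g^2/\eta$ give $\tau\le C\alpha^3n/\eta$, which vanishes as $\eta\to\infty$.

The last result shows that some coupling between the weights is necessary. In particular, Theorem \ref{floor-thm} has no analogue for $\varepsilon=0$. The proof is a discrete form of the convexity argument used to compare one-dimensional diffusions; see, e.g., \cite{Hobson}.

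\begin{theorem}\label{diagonal-thm}
Suppose that every $A^j$ is diagonal, and fix $x^0$. For all sufficiently large $\eta$, the expected cost $\E f(x^t)$ is non-increasing in $k$ at every time $t$.
\end{theorem}

\begin{proof}
Each coordinate is a Markov chain and $f$ is a sum of convex functions of single coordinates, so we may take $n=1$. Let $\Omega$ be an interval of integers that contains $x^0$ and whose convex hull contains the minimizers of all $f^j$. The chain stays in $\Omega$. Assume that $\eta\ge\bar A+|(f^j)'(x)|$ for all $j$ and all $x\in\Omega$. Let $P_k$ be the transition operator, and let $p_k^\pm(x)$ be the probabilities of moving up and down. Then
$$p_k^+-p_k^-=-f'/\eta,\qquad p_k^++p_k^-=\E|G^B|/\eta .$$
The second quantity is non-increasing in $k$, and at the endpoints of $\Omega$ it does not depend on $k$. Hence $P_{k+1}\phi\le P_k\phi$ for every convex $\phi$ on $\Omega$.

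We claim that $P_k$ preserves convexity. It maps affine functions to affine functions, so it suffices to consider $\phi(x)=(x-a)_+$ for an interior point $a$ of $\Omega$. Then $P_k\phi(x)$ equals $0$ for $x<a$, equals $p_k^+(a)$ at $a$, and equals $x-a-f'(x)/\eta$ for $x>a$. Its second differences at $a-1$, $a$ and $a+1$, where defined, are
$$p_k^+(a),\qquad1-\bar A/\eta-p_k^+(a)-p_k^-(a),\qquad p_k^-(a).$$
These are nonnegative and all the others vanish, which proves the claim. By induction on $t$,
\[P_{k+1}^{t+1}f\le P_{k+1}P_k^tf\le P_k^{t+1}f .\qedhere\]
\end{proof}

\section{Conclusion}

On strongly convex quadratics, the monotonicity of the bound \eqref{AP-bound} carries over to the error of SMGD exactly for diagonal Hessians, and up to a lattice term in general, once truncation is negligible. Within a constant fraction of that term, the dependence on the batch size is unrestricted, even at condition numbers arbitrarily close to one.

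Our examples are worst-case constructions. The constants $c$ are very small and each term $f^j$ has full rank, so they do not conflict with the experiments in \cite{AP}. It remains open whether the same behavior occurs when every $f^j$ has rank one, and whether $c_0$ in Corollary \ref{curve-cor} can be chosen independently of $m$.

\end{document}
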